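\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\Pbar}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Algorithm}{Algorithm}

\title{The price of dependence in rare-event simulation\\[4pt]
\large with applications to order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
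\maketitle

\begin{abstract}
Many rare events are easy to handle when the underlying variables are independent. We determine how much harder they become under a Gaussian copula. If the covariance matrix has condition number $\kappa$, our unbiased estimator attains a fixed relative error for any event of probability $\beta$, in any dimension, after $\beta^{-\theta+o(1)}$ computations with independent variables, where $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. No method that sees the event only through such computations, made to a fixed relative precision, has a smaller exponent. For tail probabilities of order statistics the estimator has a cost polynomial in the dimension, and under the Gap Exponential Time Hypothesis its exponent is optimal up to a constant factor among all algorithms.
\end{abstract}

\section{Introduction}

We start with the example behind this work. Let $\bX=(X_1,\dots,X_d)$ be a normal vector with order statistics $X_{(1)}\ge\dots\ge X_{(d)}$, and suppose that we need
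\[ \beta_n=\Prob(X_{(n)}>\gamma), \]
the probability that at least $n$ of the events $\{X_i>\gamma\}$ occur. This is the failure probability of a redundant system with dependent components. It is also the probability of $n$ or more defaults in the normal copula model of credit risk \cite{GL}.

For $n=1$, mixture importance sampling has relative variance at most $d$ under any dependence \cite{KL,OMC}. Andersen, Laub and Rojas-Nandayapa \cite{ALR} obtain bounded relative error for each fixed $n$ and $d$ by cutting the event into $\binom dn$ pieces, and they name order statistics as a subject for further study. The obstacle is the number of pieces, which is about $10^{42}$ when $d=500$ and $n=25$. Yet for independent $X_i$ a simple recursion returns $\beta_n$ in $O(dn)$ operations. The whole difficulty comes from the dependence, and we ask what its price is.

Our estimator is as follows. Centre and scale the components so that their covariance matrix satisfies $\bI\preceq\bS\preceq\kappa\bI$, and write
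\begin{equation}\label{split}
 \bX=\bZ+\bG,\qquad \bZ\sim\Norm_d(\bm0,\bS-\bI)\ \text{ and }\ \bG\sim\Norm_d(\bm0,\bI)\ \text{ independent.}
\end{equation}
Given $\bZ=z$ the components are independent, so the conditional probability $h(z)$ of the rare event is available. Fix a level $w>0$ and draw $\bZ$. Stop with probability $w/(w+h(\bZ))$. Otherwise draw $\bX$ given $\bZ$ and the rare event, draw a new $\bZ$ given $\bX$, and repeat. If $T$ copies of $\bX$ have been drawn when we stop, then
\[ \widehat\beta=wT \]
is unbiased.

Nothing here is special to order statistics, so from now on we estimate $\beta=\Prob(\bX\in S)>0$ for an arbitrary Borel set $S\subseteq\RL^d$. Transformations of the marginals can be absorbed into $S$, so only the copula needs to be Gaussian. Put
\begin{equation}\label{theta}
 \rho=\kappa^{-1/2},\qquad \theta=\frac{1-\rho}{1+\rho}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
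\end{equation}
Our main result is that the price of dependence is $\beta^{-\theta}$, up to powers of $\log(1/\beta)$.
\begin{itemize}
\item This many steps of the estimator give a fixed relative error, for every $d$ and every $S$, with no prior knowledge of $\beta$ (Theorem~\ref{thm:main}). The bound extends to models with a few strong factors and, for tail events, to Student $t$ and Laplace vectors (Theorem~\ref{thm:ext}).
\item This many queries are needed by every method that learns about $S$ through approximate probabilities and conditional samples under product measures of its choice (Theorem~\ref{thm:lower}).
\item For order statistics, where $S$ is fully known, no algorithm improves the exponent by more than an absolute constant factor, unless the Gap Exponential Time Hypothesis fails (Theorem~\ref{thm:eth}).
\end{itemize}
We have $\theta=1/\eta-1$, where $\eta=(1+\rho)/2$ is the residual tail index \cite{LT} of a normal pair with correlation $\rho$. The same index, taken over the pairs $(X_i,X_j)$, decides the efficiency of the first inclusion--exclusion estimator in \cite{ALR}.

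Existing guarantees are of a different kind. Mixtures of mean shifts are asymptotically efficient for multifactor credit portfolios \cite{GKS}, but in general such mixtures may need exponentially many components; Song and Fellouris \cite{SF} study this obstruction for random walks. Markov chains inside the rare event have been used for estimation, for example in \cite{BLT,GH}. Without its stopping rule our chain is the proximal sampler \cite{LST}, and the splitting \eqref{split} is also used in \cite{BB,BH}. The guarantees in this line of work require convexity, weak interaction, or isoperimetry of the target \cite{VW}, none of which holds for a general $S$. For all sets in all dimensions, the best earlier exponent known to us is $(2\kappa-2)/(2\kappa-1)$, which hypercontractivity gives for conditional Monte Carlo. The preprint \cite{Tilt} treats the dimension-free query complexity of a different problem, exact sampling from a tilted Gaussian. Its lower bound, like ours, hides a cap in a random direction.

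We borrow three tools: regeneration at an artificial atom \cite{BK}, Maz'ya's truncation argument (see \cite{BCLS}), and a form of Borell's noise-stability inequality \cite{Borell85}. The new observation is that an atom of the right weight can be reached from every part of every rare set, at a rate that turns out to be optimal.

Section~\ref{sec:est} constructs the estimators and Section~\ref{sec:eff} bounds their cost. The lower bounds are in Section~\ref{sec:opt}. Two technical arguments are left to the appendices. Throughout, $c$ and $C$ are positive absolute constants, $\Phi=1-\Pbar$ is the standard normal distribution function, and $\ell(w)=\log(\e/w)$.

\section{Estimators of $\beta$}\label{sec:est}

The construction applies to any pair of random vectors $(\bZ,\bX)$, and we assume normality only from Section~\ref{sec:apply}. Write $h_B(z)=\Prob(\bX\in B\mid\bZ=z)$ and $h=h_S$.

\subsection{Proposed estimator}

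\begin{Algorithm}[One excursion at level $w>0$]\label{alg}
Draw $\bZ_0$ from the law of $\bZ$. For $j=0,1,\dots$ do the following.
\begin{enumerate}
\item With probability $w/(w+h(\bZ_j))$, set $T=j$ and stop.
\item Draw $\bX_{j+1}$ from the law of $\bX$ given $\bZ=\bZ_j$ and $\bX\in S$.
\item Draw $\bZ_{j+1}$ from the law of $\bZ$ given $\bX=\bX_{j+1}$.
\end{enumerate}
\end{Algorithm}

Each value of $j$ counts as one \emph{step}, so an excursion has $T+1$ steps. To estimate $\Exp[g(\bX);\bX\in S]$ we use
\[ \widehat\beta_g=w\sum_{j=1}^T g(\bX_j), \]
which reduces to $\widehat\beta$ when $g=1$.

Let $\nu$ be the law of $\bX$ restricted to $S$, a measure of mass $\beta$. Inner products and norms of functions are taken in $L^2(\nu)$. Define
\[ Hg(z)=\Exp[g(\bX);\bX\in S\mid\bZ=z],\qquad
 Kg(x)=\Exp\Big[\frac{Hg(\bZ)}{w+h(\bZ)}\,\Big|\,\bX=x\Big]. \]
Then $K$ is the transition operator of the killed chain $\bX_1,\dots,\bX_T$. Suppressing the argument $\bZ$, we have
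\begin{equation}\label{form}
 \langle f,Kg\rangle=\Exp\Big[\frac{Hf\,Hg}{w+h}\Big].
\end{equation}
Since $(Hg)^2\le h\,H(g^2)$, the operator $K$ is self-adjoint with $0\le K\le I$. Its \emph{gap} is $\lambda=1-\|K\|$.

\begin{Proposition}\label{prop:moments}
If $\lambda>0$, then for every $g\in L^2(\nu)$,
\[ \Exp\,\widehat\beta_g=\Exp[g(\bX);\bX\in S],\qquad
 \Exp\,\widehat\beta_g^{\,2}\le\frac{2w}{\lambda}\|g\|^2 . \]
In particular $\Exp\,T=\beta/w$.
\end{Proposition}

\begin{proof}
It suffices to treat $g\ge0$. By \eqref{form} and $H1=h$,
\[ \Exp[g(\bX_1);T\ge1]=\Exp\Big[\frac{Hg}{w+h}\Big]=\frac1w\langle1,(I-K)g\rangle . \]
Replacing $g$ by $K^{j-1}g$ gives $\Exp[g(\bX_j);T\ge j]$. The sum over $j$ telescopes, so
\begin{equation}\label{occupation}
 \Exp\sum_{j=1}^Tg(\bX_j)=\frac1w\int g\,\mathrm d\nu .
\end{equation}
By monotone convergence, \eqref{occupation} holds for all measurable $g\ge0$. Expand the square, use the Markov property, and apply \eqref{occupation} to $g^2+2g\sum_{i\ge1}K^ig$. This gives
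\[ \Exp\,\widehat\beta_g^{\,2}=w\Big(\|g\|^2+2\sum_{i\ge1}\langle g,K^ig\rangle\Big)\le\frac{2w}{\lambda}\|g\|^2. \qedhere \]
\end{proof}

\subsection{Choosing the level}

A low level makes excursions long, and a high level increases the variance. The right level is of order $\beta$, and a pilot run finds it without introducing bias.

\begin{Proposition}\label{prop:pilot}
Let $M\ge1$ be a known nonincreasing function on $(0,1]$ with $M(w/2)\le\Gamma M(w)$. Suppose that for each $w\in(0,1]$ we have an unbiased estimator of $\beta$ with expected cost at most $1+\beta/w$ and second moment at most $\beta\max\{\beta,w\}M(w)$. Then for each $\eps\in(0,1]$ there is an unbiased estimator, using no knowledge of $\beta$, with variance at most $\eps^2\beta^2$ and expected cost at most
\[ C_\Gamma\big(\eps^{-2}+\ell(\beta)^3\big)M(\beta), \]
where $C_\Gamma$ depends only on $\Gamma$.
\end{Proposition}

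\begin{proof}
At stage $j=0,1,\dots$ average $\lceil100\,\Gamma(j+1)^2M(w_j)\rceil$ independent replicates at level $w_j=2^{-j}$. Let $J$ be the first stage whose average is at least $w_j$. Return the average of $\lceil3\eps^{-2}M(w_J)\rceil$ fresh replicates at level $w_J$.

Let $j_0$ be the first index with $w_{j_0}\le\beta/2$. By Chebyshev's inequality, each stage $j\ge j_0$ fails to stop with probability at most $1/(25\Gamma)$. Hence
\begin{equation}\label{late}
 \Prob(J\ge j_0+i)\le(25\Gamma)^{-i}.
\end{equation}
So $J$ is finite and the output is unbiased. If $w_j\ge2\beta$, Chebyshev's inequality gives $\Prob(J=j)\le\beta/(25w_j(j+1)^2)$. Conditioning on $J$, the variance of the output is therefore at most
\[ \frac{\eps^2\beta^2}{3}\,\Exp\max\Big\{1,\frac{w_J}{\beta}\Big\}
 \le\frac{\eps^2\beta^2}{3}\Big(2+\sum_{j\ge0}\frac1{25(j+1)^2}\Big)\le\eps^2\beta^2. \]
For $i\ge0$ and $j\le j_0+i$, a replicate costs at most $5\cdot2^i$ on average, and $M(w_j)\le\Gamma^{i+2}M(\beta)$. The cost bound follows by summing against \eqref{late}, because $j_0\le C\ell(\beta)$.
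\end{proof}

\subsection{Applying $\widehat\beta$ to order statistics}\label{sec:apply}

We say that a normal vector has \emph{condition number at most $\kappa$} if $\bm D\preceq\bS\preceq\kappa\bm D$ for a known positive diagonal matrix $\bm D$. The ratio of the extreme eigenvalues of $\bS$ is always an admissible $\kappa$. After centring and scaling we are in the setting of \eqref{split}. Part 3 of Algorithm~\ref{alg} then uses
\[ (\bZ\mid\bX=x)\sim\Norm_d\big((\bI-\bS^{-1})x,\ \bI-\bS^{-1}\big). \]
The set $S$ enters only in parts 1 and 2, and only under the product measure $\Norm_d(z,\bI)$.

Let $S$ be the set where $x_i>\gamma_i$ for at least $n$ indices, and put $p_i=\Pbar(\gamma_i-z_i)$. Given $\bZ=z$, the probability $u_i(m)$ of at least $m$ exceedances among components $i,\dots,d$ satisfies
\[ u_i(m)=p_i\,u_{i+1}(m-1)+(1-p_i)\,u_{i+1}(m), \]
and $h(z)=u_1(n)$. To sample in part 2, visit the components in order. When $m$ exceedances are still required, let component $i$ exceed its threshold with probability $p_iu_{i+1}(m-1)/u_i(m)$, and draw its value from the corresponding truncated normal law.

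We count an evaluation of $\Phi$ or a univariate draw as one operation. A step then takes $O(d^2)$ operations, after $O(d^3)$ preprocessing. Similar recursions handle portfolio losses with integer exposures, and long runs of exceedances.

\section{Efficiency results}\label{sec:eff}

By Proposition~\ref{prop:moments}, everything depends on the gap. We first bound it for arbitrary dependence, and then evaluate the bound for normal vectors and some of their mixtures.

\subsection{Variance reduction for general dependence}

The next bound involves each subset $B$ of $S$ separately. It does not depend on how $B$ is connected to the rest of $S$, and this is why no regularity of $S$ is needed.

\begin{Proposition}\label{prop:gap}
The gap satisfies $\lambda\ge\psi/24$, where
\[ \psi=\inf_{B\subseteq S,\ \nu(B)>0}\ \frac{\Exp\min\{w,h_B(\bZ)\}}{\nu(B)} . \]
\end{Proposition}

\begin{proof}
We must show that $\langle g,(I-K)g\rangle\ge\psi\|g\|^2/24$. As $|Hg|\le H|g|$, we may take $g\ge0$. Put $m=m(\bZ)=Hg/(w+h)$. Then \eqref{form} gives
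\begin{equation}\label{dirichlet}
 \langle g,(I-K)g\rangle=\Exp\big[wm^2+H\big((g-m)^2\big)\big],
\end{equation}
where $m$ is held fixed inside $H$.

For $j\in\mathbb Z$ let $\tau_j(y)=\min\{(y-2^j)_+,2^j\}$ and $B_j=\{x\in S:g(x)\ge2^{j+1}\}$. We have $\tau_j(0)=0$ and $\sum_j(\tau_j(y)-\tau_j(y'))^2\le(y-y')^2$. Also $\tau_j(g)=2^j$ on $B_j$. So the integrand in \eqref{dirichlet} is at least
\[ \sum_j\Big[w\,\tau_j(m)^2+h_{B_j}\big(2^j-\tau_j(m)\big)^2\Big]\ge\frac12\sum_j4^j\min\{w,h_{B_j}\}. \]
The expectation of the right side is at least $(\psi/2)\sum_j4^j\nu(B_j)$. For $y>0$, the sum of $4^j$ over all $j$ with $2^{j+1}\le y$ is at least $y^2/12$. Thus $\sum_j4^j\nu(B_j)\ge\|g\|^2/12$.
\end{proof}

\subsection{Efficiency for normal distributions}

Let $\mathsf C_\rho(s,w)$ be the bivariate Gaussian copula with correlation $\rho=\kappa^{-1/2}$. The following inequality is a form of Borell's theorem \cite{Borell85}. We derive it from the Gaussian isoperimetric inequality \cite{Borell75}, which implies that a $\sigma$-Lipschitz function $W$ of a standard normal vector satisfies
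\begin{equation}\label{iso}
 \Prob(W\le y)\ge\Phi(x)\quad\Longrightarrow\quad\Prob(W\le y+\sigma r)\ge\Phi(x+r)\quad\text{for all } r\ge0 .
\end{equation}

\begin{Proposition}\label{prop:overlap}
In the model \eqref{split}, every Borel set $B$ and every $w\in(0,1]$ satisfy
\[ \Exp\min\{w,h_B(\bZ)\}\ge\mathsf C_\rho(s,w),\qquad\text{where } s=\Prob(\bX\in B). \]
\end{Proposition}

\begin{proof}
Assume $0<s<1$, as the other cases are trivial. Then $0<h_B<1$ everywhere. Among sets with a given $\Norm_d(z,\bI)$-probability, a half-space has the largest $\Norm_d(z',\bI)$-probability, by the Neyman--Pearson lemma. This says that $\Phi^{-1}\circ h_B$ is 1-Lipschitz. So $W=\Phi^{-1}(h_B(\bZ))$ is a $\sigma$-Lipschitz function of a standard normal vector, with $\sigma=\sqrt{\kappa-1}$.

Let $N$ and $N'$ be independent standard normal variables, and set
\[ F(x)=\inf\{y:\Prob(W\le y)\ge\Phi(x)\},\qquad F_*(x)=\sqrt\kappa\,\Phi^{-1}(s)+\sigma x . \]
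The function $F$ is nondecreasing, $F(N)$ has the law of $W$, and $F-F_*$ is nonincreasing by \eqref{iso}. Both $\Phi(F(N))$ and $\Phi(F_*(N))$ have mean $s$. Their difference is first nonnegative and then nonpositive as $N$ increases, so
\[ \Exp[\Phi(F(N));N\le r]\ge\Exp[\Phi(F_*(N));N\le r]\qquad\text{for all } r\in[-\infty,\infty]. \]
Choose $r$ so that $\Phi\circ F\le w$ to the left of $r$ and $\Phi\circ F\ge w$ to the right. Then
\begin{align*}
 \Exp\min\{w,h_B(\bZ)\}&=\Exp[\Phi(F(N));N\le r]+w\,\Prob(N>r)\\
 &\ge\Exp\min\{w,\Phi(F_*(N))\}\\
 &=\Prob\Big(N'\le\Phi^{-1}(w),\ \frac{N'-\sigma N}{\sqrt\kappa}\le\Phi^{-1}(s)\Big).
\end{align*}
The two variables in the last line are standard normal with correlation $\rho$.
\end{proof}

So a problem in $d$ dimensions has been reduced to the joint tail of one normal pair. Appendix~\ref{app:biv} shows that there is an absolute constant $C_0\ge48$ with
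\begin{equation}\label{defM}
 \frac{48\,w}{\mathsf C_\rho(w,w)}\le M(w):=C_0\,\ell(w)^{1/2}w^{-\theta},\qquad 0<w\le1 .
\end{equation}
We put $M(w)=C_0$ for $w>1$.

\begin{Theorem}\label{thm:main}
Let $\bX$ be a normal vector of any dimension with condition number at most $\kappa$. Let $S$ be any Borel set with $\beta=\Prob(\bX\in S)>0$.
\begin{enumerate}
\item[(i)] For every $w>0$ and $g\in L^2(\nu)$, the estimator $\widehat\beta_g$ is unbiased, takes $1+\beta/w$ steps on average, and satisfies
\[ \Exp\,\widehat\beta_g^{\,2}\le\max\{\beta,w\}\,M(w)\,\Exp[g(\bX)^2;\bX\in S]. \]
\item[(ii)] For every $\eps\in(0,1]$, the pilot scheme of Proposition~\ref{prop:pilot} gives an unbiased estimator of $\beta$ with variance at most $\eps^2\beta^2$. Its expected number of steps is at most
\begin{equation}\label{cost}
 C\big(\eps^{-2}+\ell(\beta)^3\big)\,\ell(\beta)^{1/2}\,\beta^{-(\sqrt\kappa-1)/(\sqrt\kappa+1)}.
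\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $w\le1$. The ratio $\mathsf C_\rho(s,w)/s$ is nonincreasing in $s$, because one member of a positively correlated normal pair is stochastically increasing in the other. Proposition~\ref{prop:overlap} therefore gives
\[ \psi\ge\frac{\mathsf C_\rho(\beta,w)}{\beta}\ge\frac{\mathsf C_\rho(w,w)}{\max\{\beta,w\}} . \]
The second inequality uses the same monotonicity if $\beta\le w$, and the monotonicity of $\mathsf C_\rho$ if $\beta>w$. For $w>1$ we have $\psi=1$. Part (i) now follows from Propositions~\ref{prop:moments} and~\ref{prop:gap} and \eqref{defM}. Part (ii) is Proposition~\ref{prop:pilot} with $\Gamma=3$.
\end{proof}

\begin{Corollary}\label{cor:order}
For all $d$, $n$ and $\gamma$, the probability $\beta_n$ has an unbiased estimator with relative standard deviation at most $\eps$. Its expected number of operations is
\[ O\big(d^3+d^2\eps^{-2}\,\ell(\beta_n)^{7/2}\,\beta_n^{-\theta}\big), \]
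with an absolute implied constant.
\end{Corollary}

\begin{Example}[Stationary processes]
Suppose the spectral density of a stationary normal sequence or lattice field lies between $a>0$ and $\kappa a$. Then its values at any finite set of sites have condition number at most $\kappa$, so \eqref{cost} holds for every observation window. For an AR(1) process with coefficient $\varphi$ we can take $\sqrt\kappa=(1+|\varphi|)/(1-|\varphi|)$, which gives $\theta=|\varphi|$.
\end{Example}

\begin{Remark}[Inexact probabilities]\label{rem:robust}
Suppose Algorithm~\ref{alg} uses a function $\tilde h$ with $|\tilde h-h|\le\delta h$, where $\delta\le1/10$. This amounts to using the level $w(z)=wh(z)/\tilde h(z)$, with $w(z)=w$ where $h(z)=0$. Formulas \eqref{form} and \eqref{dirichlet} hold with $w(\bZ)$ in place of $w$, so our bound on the gap drops by a factor of at most $1+\delta$.

The density of $\bX_1$ on $\{T\ge1\}$ with respect to $\nu$ lies between $(1\pm\delta)w^{-1}(I-K)1$. Applying $\sum_jK^j$ shows that \eqref{occupation} holds up to a factor $1\pm\delta$. Hence $\widehat\beta$ has bias at most $\delta\beta$, and its second-moment bound grows by a factor of at most $(1+\delta)^2$. The Chebyshev bounds in Proposition~\ref{prop:pilot} at most double. So \eqref{cost} still holds, with relative mean squared error at most $2\eps^2+\delta^2$.
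\end{Remark}

\subsection{Efficiency for factor models and elliptical distributions}

A common factor can make $\kappa$ of order $d$, and a common random scale destroys normality. Both can be handled by importance sampling outside the excursion. Treating a few large eigenvalues separately is a familiar device for Ising models \cite{KLR}.

\begin{Theorem}\label{thm:ext}
Let $\bX'\sim\Norm_d(\bm0,\bS)$ have condition number at most $\kappa$. In each case below, $\beta=\Prob(\bX\in S)$ has an unbiased estimator with variance at most $\eps^2\beta^2$. Its expected number of steps is at most \eqref{cost} times the stated factor.
\begin{enumerate}
\item[(i)] Let $\bX=\bm AV+\bX'$, where $V\sim\Norm_k(\bm0,\bI)$ is independent of $\bX'$, and let $S$ be arbitrary. The factor is $C_k\,\Delta\,\ell(\beta)^{3k/2}$, where $\Delta=\det(\bI+\bm A^\top\bS^{-1}\bm A)^{1/2}$ and $C_k$ depends only on $k$.
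\item[(ii)] Let $\bX=R\bX'$, where $R>0$ is independent of $\bX'$ and has a known quantile function, and let $rS\subseteq S$ for all $r\ge1$. The factor is $C\ell(\beta)^3$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In case (ii), write $R$ as a nonincreasing function of a uniform variable $V$ on $(0,1)$. In both cases, $\bX$ given $V$ is normal with condition number at most $\kappa$. Put $s(v)=\Prob(\bX\in S\mid V=v)$, fix $w\le1$, and write $\ell=\ell(w)$.

Draw $V$ from a proposal whose likelihood ratio $L$ (original over proposal) satisfies $0<L\le L_0$. Run Algorithm~\ref{alg} for the conditional law at level $w/L(V)$, and return $wT$. By Theorem~\ref{thm:main}(i), the conditional mean is $Ls$ and the conditional second moment is at most $Ls\max\{Ls,w\}M(w/L_0)$. So the estimator is unbiased and $\Exp\,T=\beta/w$. As $M(w/L_0)\le L_0^2M(w)$, we also have
\begin{equation}\label{mix}
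 \Exp(wT)^2\le\beta\max\{\sup Ls,\,w\}\,L_0^2\,M(w).
\end{equation}

For (i), use the proposal $\Norm_k(\bm0,\ell\bI)$. Then $L(v)=\ell^{k/2}\e^{-(1-1/\ell)|v|^2/2}$ and $L_0=\ell^{k/2}$. The law of $V$ given $\bX$ is normal with precision matrix $\bI+\bm A^\top\bS^{-1}\bm A$, so Bayes' formula gives $s(v)\le\beta\Delta\e^{|v|^2/2}$. Since $s\le s^{1-1/\ell}$ and $w^{-1/\ell}\le\e$,
\[ Ls\le\ell^{k/2}(\beta\Delta)^{1-1/\ell}\le\e\,\Delta\,\ell^{k/2}\max\{\beta,w\}. \]

For (ii), use the proposal density proportional to $1/(v+w)$ on $(0,1)$. Then $L(v)\le(v+w)\ell\le2\ell$. The assumption on $S$ makes $s$ nonincreasing, so $vs(v)\le\beta$ and $Ls\le2\ell\max\{\beta,w\}$.

By \eqref{mix}, Proposition~\ref{prop:pilot} applies with $M$ replaced by $\e\Delta\ell^{3k/2}M$ in case (i) and by $8\ell^3M$ in case (ii).
\end{proof}

Part (ii) covers order statistics of Student $t$ and Laplace vectors at positive thresholds. Part (i) gives the classical notion of efficiency as a special case. Any fixed nonsingular covariance matrix is a positive diagonal matrix plus some $\bm A\bm A^\top$. With that splitting $\theta=0$, and the cost is polynomial in $\log(1/\beta)$ for every $S$.

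\section{Optimality results}\label{sec:opt}

\subsection{Optimality among reductions to the independent case}

\begin{Definition}
A \emph{product method} of precision $\delta\in(0,1)$ knows the law of $\bX$ and learns about $S$ only through queries. A query is a product probability measure $\pi$ on $\RL^d$, which may be chosen adaptively and at random. The reply is a number within $\delta\pi(S)$ of $\pi(S)$, together with an exact draw from $\pi(\,\cdot\mid S)$ if $\pi(S)>0$. The number is a fixed function of $\pi$ and $S$, and the method must succeed for every such function.
\end{Definition}

The marginals of $\pi$ are arbitrary, and computation between queries is free. Point masses are product measures, so the definition includes every scheme that only evaluates the indicator of $S$. By Remark~\ref{rem:robust} it also includes our estimator.

The hard sets hide a half-space behind a background $S_0$ of comparable probability. They are constructed in Appendix~\ref{app:hard}.

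\begin{Proposition}\label{prop:hard}
Fix $\kappa>1$. For all sufficiently small $p>0$, there are a normal vector $\bX$ of dimension $O(\log^7(1/p))$ with condition number at most $\kappa$, a Borel set $S_0$, and a finite family of Borel sets $S_u\supseteq S_0$, with the following properties.
\begin{enumerate}
\item[(a)] $\Prob(\bX\in S_0)\in[p/2,3p]$, and $\Prob(\bX\in S_u)\in[13p,16p]$ for every $u$.
\item[(b)] For every product measure $\pi$, with $u$ uniform and the convention $0/0=0$,
\[ \Exp_u\min\Big\{1,\frac{\pi(S_u\setminus S_0)}{\pi(S_0)}\Big\}\le C\,\ell(p)^{1/2}p^{\theta}. \]
\end{enumerate}
\end{Proposition}

\begin{Theorem}\label{thm:lower}
Take $\kappa$, $p$ and $\bX$ as in Proposition~\ref{prop:hard}. Suppose that a product method of precision $\delta$ estimates $\Prob(\bX\in S)$ within a factor 2, with probability at least $2/3$, whenever $p/2\le\Prob(\bX\in S)\le16p$. Then for one of these sets its expected number of queries is at least
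\[ c\,\delta\,\ell(p)^{-1/2}\,p^{-(\sqrt\kappa-1)/(\sqrt\kappa+1)} . \]
\end{Theorem}

\begin{proof}
For $S_0$, let the numerical replies be exact. For $S_u$, let the reply be $\pi(S_0)$ if $\pi(S_u\setminus S_0)\le\delta\pi(S_0)$, and exact otherwise. In the first case the two conditional draws can be coupled to differ with probability $\pi(S_u\setminus S_0)/\pi(S_u)$. In either case, the complete replies to $\pi$ differ with probability at most
\[ \delta^{-1}\min\{1,\pi(S_u\setminus S_0)/\pi(S_0)\}. \]

Choose $u$ uniformly, and couple the runs on $S_0$ and $S_u$ until their replies first differ. The run on $S_0$ is independent of $u$. If it makes $N$ queries, then by (b) the runs separate with probability at most $C\delta^{-1}\ell(p)^{1/2}p^\theta\,\Exp N$. By (a), a correct output is at most $6p$ for $S_0$ and at least $6.5p$ for $S_u$. So the runs must separate with probability at least $1/3$.
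\end{proof}

For each fixed $\delta\le1/10$, the worst-case cost of the best product method is therefore $\beta^{-\theta}$, up to logarithmic factors.

\subsection{Optimality for order statistics}

An algorithm for order statistics knows $S$ and need not be a product method, so here we use a complexity assumption. The randomised Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur,MR} says that satisfiable 3-CNF formulas with linearly many clauses cannot be distinguished in subexponential time from those in which every assignment violates a constant fraction of the clauses. By the linear-size reductions of \cite{PY}, it implies the following statement, which is all we use.

\begin{quote}
(H) There are $k\in\mathbb N$ and $\zeta\in(0,1)$ such that no randomised algorithm running in time $O(2^{\zeta d})$ solves this problem with probability $2/3$: given $n$ and a graph with $d$ vertices and degrees at most $k$, decide whether its independence number is at least $n$ or at most $n-\zeta d$.
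\end{quote}

\begin{Theorem}\label{thm:eth}
Assume {\rm(H)}. There is a constant $c_0>0$ such that, for every $\kappa>1$, no algorithm does the following. Given $n$, an integer $\gamma\ge1$ and a rational correlation matrix $\bS$ with condition number at most $\kappa$, it estimates $\beta_n$ for $\Norm_d(\bm0,\bS)$ within a factor 2 with probability $3/4$, in expected time $\beta_n^{-c_0\theta}$ times a polynomial in the input length.
\end{Theorem}

\begin{proof}
Fix a rational $a\in[\theta/(4k),\theta/(2k)]$ and put $\gamma=\lceil(3/(a\zeta))^{1/2}\rceil$, so that $\gamma^2\le48k/(\theta\zeta)$. For a graph as in (H), with adjacency matrix $\bm W$, set $\bS=\bI-a\bm W$. Its eigenvalues lie in $[1-\theta/2,1+\theta/2]$, so its condition number is at most $(1+\theta)/(1-\theta)\le\kappa$.

If the graph has an independent set of size $n$, the corresponding components are independent. Then $\beta_n\ge\Pbar(\gamma)^n\ge\e^{-2\gamma^2d}$.

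In the other case, every set $J$ of $n$ vertices spans at least $\zeta d$ edges. The Neumann series shows that $\bS_J^{-1}\ge\bI+a\bm W_J$ entrywise. So on the orthant $(\gamma,\infty)^J$,
\[ x^\top\bS_J^{-1}x\ge|x|^2+2a\gamma^2\zeta d\ge|x|^2+6d . \]
Also $\det\bS_J\ge2^{-d}$. Integrating the density and summing over $J$ gives
\[ \beta_n\le2^{3d/2}\e^{-3d}\,\Pbar(\gamma)^n\le\Pbar(\gamma)^n/5 . \]

An estimate within a factor 2 therefore separates the two cases. Take $c_0=\zeta^2/(200k)$. In the first case the expected running time is at most $\e^{\zeta d/2}$ times a polynomial in $d$. Stop the algorithm at twelve times this bound, and declare the second case if it has not finished. The answer is correct with probability at least $2/3$, which contradicts (H).
\end{proof}

\subsection{Discussion}

Under (H), no estimator of $\beta_n$ has a total cost of $\beta_n^{-o(1)}$ times a polynomial in $d$, however close $\kappa>1$ is to 1. In high dimension the quantity to compare is thus the exponent.

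Table~\ref{tab} compares $\theta$ with the exponent of the conditional Monte Carlo estimator $h(\bZ)$. The latter is attained by a half-space in a direction of variance $\kappa$, for which $\Exp\,h(\bZ)^2=\mathsf C_{1-1/\kappa}(\beta,\beta)$. As an illustration, take $\kappa=4$ and $\beta=10^{-12}$. Ignoring constants and logarithms, the three costs are $10^{12}$, $2\times10^{10}$ and $10^4$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\kappa$ & 1.5 & 2 & 4 & 9 & 100\\
\midrule
Crude Monte Carlo & 1 & 1 & 1 & 1 & 1\\
Conditional Monte Carlo & 0.500 & 0.667 & 0.857 & 0.941 & 0.995\\
$\widehat\beta$ & 0.101 & 0.172 & 0.333 & 0.500 & 0.818\\
\bottomrule
\end{tabular}
\caption{Worst-case exponent of $1/\beta$ in the cost of a fixed relative error.}\label{tab}
\end{table}

These are worst-case bounds, and we report no simulations. For a set of known simple shape, such as a half-space, a tailored change of measure does better than $\widehat\beta$.

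\section{Conclusion}

Under a Gaussian copula, any rare event can be reduced to the independent case at a cost of $\beta^{-\theta}$ up to logarithms, whatever its dimension or shape. The exponent is set by the residual tail index of a single normal pair, and no product method of fixed precision improves it. For order statistics the reduction avoids the enumeration of $\binom dn$ intersections.

\subsection{Future work}

For order statistics a constant factor separates the exponents in Corollary~\ref{cor:order} and Theorem~\ref{thm:eth}. The hard instances have bounded $\gamma$, so a smaller exponent may be possible as $\gamma\to\infty$. We have not proved Theorem~\ref{thm:lower} for replies of infinite precision. Finally, Proposition~\ref{prop:gap} holds for any latent-variable model, and an analogue of Proposition~\ref{prop:overlap} would give a cost bound for other families of copulas.

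\appendix

\section{The joint tail of a normal pair}\label{app:biv}

We prove \eqref{defM}. Put $\eta=(1+\rho)/2\in[1/2,1]$ and define $t$ by $\Pbar(t)=w$. If $t<1$, then $\mathsf C_\rho(w,w)\ge w^2\ge c$, which suffices.

Let $t\ge1$. For independent standard normal $N$ and $N'$, the variables $\sqrt\eta\,N\pm\sqrt{1-\eta}\,N'$ are standard normal with correlation $\rho$. Both exceed $t$ when $N>(t+1/t)/\sqrt\eta$ and $|N'|\le1/t$. By symmetry and Mills' inequalities,
\[ \mathsf C_\rho(w,w)\ge c\,t^{-2}\e^{-t^2/(2\eta)}\ge c\,t^{-2}(tw)^{1/\eta}\ge c\,t^{-1}w^{1+\theta}. \]
It remains to note that $t^2\le2\log(1/w)$.

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\subsection{Construction}

Define $t$ by $\Pbar(t)=13p$, so that $t^2\sim2\log(1/p)$ and $\e^{-t^2/2}\le Ctp$. Put
\[ d=2\lceil t^{14}\rceil,\qquad r=\lceil2t^2\rceil,\qquad\eps=\rho^2/t^2 . \]
All inequalities below are for $p$ small enough in terms of $\kappa$. In particular $2^{1-r}\le p^2$.

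Let $\bX$ be centred with a block-diagonal covariance matrix. Each block is $2\times2$, with eigenvalue 1 on $(1,1)$ and eigenvalue $\rho^2$ on $(1,-1)$. For $u\in\{-1,1\}^{d/2}$ define
\[ q_\pm(x)=\frac1d\sum_{j=1}^{d/2}(x_{2j-1}\pm x_{2j})^2,\qquad
 f_u(x)=\frac1{\sqrt d}\sum_{j=1}^{d/2}u_j(x_{2j-1}+x_{2j}), \]
\[ \mathcal T=\big\{x\in[-2t,2t]^d:\ q_+(x)\le1+\eps,\ q_-(x)\le\rho^2+\eps\big\}. \]
Each $f_u(\bX)$ is standard normal. Each of $q_+(\bX)$ and $q_-(\bX)/\rho^2$ is an average of $d/2$ independent $\chi^2_1$ variables. Hence
\[ \Prob(\bX\notin\mathcal T)\le2d\,\e^{-2t^2}+2\e^{-d\eps^2/16}\le p . \]
For fixed $x$ and uniform $u$,
\begin{equation}\label{subg}
 \Exp_u\,\e^{yf_u(x)}\le\e^{y^2q_+(x)/2}\qquad\text{for all } y\in\RL .
\end{equation}
For $x\in\mathcal T$ it follows that
\begin{equation}\label{pointwise}
 \Prob_u\big(f_u(x)>t-1/t\big)\le\exp\Big\{-\frac{(t-1/t)^2}{2(1+\eps)}\Big\}\le Ctp .
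\end{equation}

Divide $[-2t,2t]$ into $d$ equal intervals, and thus the cube $[-2t,2t]^d$ into $d^d$ cells. The \emph{distance} between two cells, or two points of the cube, is the number of coordinates in which their intervals differ. Two cells at distance $j$ span a \emph{box} of $2^j$ cells, obtained by taking each coordinate from one or the other. We need a union of cells $Q$ such that
\begin{itemize}
\item $p/2\le\Prob(\bX\in Q)\le2p$, and
\item $Q$ contains at least a fraction $p/2$ of the cells of every box with $j\ge r$.
\end{itemize}
Include each cell in $Q$ independently with probability $p$. Then $\Prob(\bX\in Q)$ has mean between $(1-p)p$ and $p$. Its variance is at most $p\,(4t/(\rho d))^d$, because the density of $\bX$ is at most $\rho^{-d}$. So the first property holds with probability tending to 1. By Chernoff's bound, the second fails with probability at most $d^{2d}\e^{-p2^r/8}$, which tends to 0. Fix a $Q$ with both properties, and put
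\[ S_0=\mathcal T^{\,\mathrm c}\cup Q,\qquad S_u=S_0\cup\{x:f_u(x)>t\}. \]
Property (a) is now immediate.

\subsection{Verification of (b)}

Fix a product measure $\pi$, and write $\omega_u=\pi(S_u\setminus S_0)$. Note that $S_u\setminus S_0\subseteq\mathcal T\cap\{f_u>t\}$. We show that the left side of (b) is at most $Ctp^\theta$.

If $\pi(\mathcal T)<1/2$, then $\pi(S_0)>1/2$, and $\Exp_u\omega_u\le Ctp$ by \eqref{pointwise}. This suffices. So assume $\pi(\mathcal T)\ge1/2$. Conditioning $\pi$ on the cube preserves this inequality and the product form, and cannot decrease $\omega_u/\pi(S_0)$. We may therefore assume that $\pi$ is supported on the cube.

Let $x$ and $x'$ be independent draws from $\pi$, and let $\chi$ be the probability that their distance is at least $r$. Take each coordinate from $x$ or $x'$ according to a fair coin. The resulting point has law $\pi$, and given $(x,x')$ its cell is uniform on their box. Hence
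\begin{equation}\label{mask}
 \pi(S_0)\ge\pi(Q)\ge p\chi/2 .
\end{equation}

\emph{Case 1: $\chi\le1/2$.} Reveal the coordinates in order. After each batch of $r$ differences, another $r$ follow with conditional probability at most $\chi$. So the distance reaches $r^2$ with probability at most $\chi^r\le\chi p^2$. At smaller distances,
\[ |f_u(x)-f_u(x')|\le4t(r^2+1)/\sqrt d\le1/t . \]
Together with \eqref{mask}, this gives
\[ \omega_u\,\pi(f_u\le t-1/t)\le\chi p^2\le2p\,\pi(S_0). \]
So either $\omega_u\le8p\,\pi(S_0)$, or $\pi(\mathcal T\cap\{f_u>t-1/t\})\ge1/4$. By \eqref{pointwise} and Markov's inequality, the second alternative holds for at most a fraction $Ctp$ of the vectors $u$. The left side of (b) is thus at most $Ctp$.

\emph{Case 2: $\chi>1/2$.} Now $\pi(S_0)\ge p/4$. Let $m$ be the mean of $\pi$, and let $v$ be the average of its $d$ marginal variances. Under $\pi$, the variable $q_\pm$ has mean $v+q_\pm(m)$. It is a sum of $d/2$ independent terms in $[0,16t^2/d]$, so its variance is at most $32t^4/d<\eps^2/2$. Since $\pi(\mathcal T)\ge1/2$, Chebyshev's inequality forces
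\begin{equation}\label{budget}
 v\le\rho^2+2\eps,\qquad v+q_+(m)\le1+2\eps .
\end{equation}

Put $s=t/\rho$. The variable $sf_u(x-m)$ has variance $s^2v$. It is a sum of $d$ independent centred terms, each at most $4ts/\sqrt d$ in absolute value, and $d\,(4ts/\sqrt d)^3\le1$. Using $\e^y\le1+y+y^2/2+|y|^3$ for $|y|\le1$, and then Markov's inequality, we get
\[ \omega_u\le\exp\big\{1+s^2v/2+sf_u(m)-st\big\}. \]
Let $a=\rho/(1+\rho)$, so that $(1-a)\rho^2+a=\rho$. By \eqref{budget},
\[ av+a^2q_+(m)\le a(1-a)(\rho^2+2\eps)+a^2(1+2\eps)=a\rho+2a\eps . \]
Now apply \eqref{subg} at the point $m$, and use $s^2\eps=1$:
\[ \Exp_u\,\omega_u^a\le\exp\Big\{a+\frac{s^2}2(a\rho+2a\eps)-ast\Big\}
 =\exp\Big\{2a-\frac{t^2}{2(1+\rho)}\Big\}\le Ct\,p^{1/(1+\rho)} . \]
Finally, $\min\{1,y\}\le y^a$ for $y\ge0$. So the left side of (b) is at most
\[ (4/p)^a\,\Exp_u\,\omega_u^a\le Ct\,p^{(1-\rho)/(1+\rho)}=Ct\,p^\theta . \]
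This completes the proof. \qed

\end{document}
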